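\documentclass[10pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MISE}{MISE}
\DeclareMathOperator{\ISB}{ISB}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}

\title{An elementary proof of the limit theorem for the optimal bandwidth in distribution function estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Chac\'on, Monfort and Tenreiro found the limit of the optimal bandwidth of the kernel distribution function estimator from Fourier representations of its error. We give a short proof of their theorem which replaces these representations with a one-line variance identity and Fatou's lemma. It also shows that the optimal bandwidth converges to the largest unbiased bandwidth with no condition on the Fourier transforms of the density or the kernel.
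\end{abstract}

\section{Introduction}\label{sec:intro}

Kernel smoothing of the empirical distribution function goes back to \citet{Tia63}, \citet{Nad64} and \citet{WL64}. Let $X_1,\dots,X_n$ be independent copies of a real random variable $X$ with distribution function $F$ and density $f$. Let $k$ be a kernel, that is, a real integrable function with $\int k=1$, not necessarily positive or symmetric, and put $K(x)=\int_{-\infty}^xk(y)dy$. The estimator with bandwidth $h>0$ is
$$F_{nh}(x)=n^{-1}\sum_{j=1}^nK\big((x-X_j)/h\big),$$
and $F_{n0}$ will mean the empirical distribution function $F_n$. An optimal bandwidth $h_{0n}$ is any minimizer over $h>0$ of the mean integrated squared error
$$\MISE(h)=\E\int\{F_{nh}(x)-F(x)\}^2dx.$$

\citet{Ten06} established that $h_{0n}$ exists, and that it tends to zero if the Fourier transform of $k$ is not constant near the origin. For the remaining kernels, known as superkernels, a fixed positive bandwidth can give an unbiased estimator \citep{BP09}. \citet[Theorem 2]{CMT14} obtained the limit of $h_{0n}$ for a class of kernels of both types, and found that it can be positive. The corresponding result for density estimation is due to \citet{CMNP07}.

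The proof of \citet{CMT14}, which is the only one we know of, has four ingredients. It takes Fourier representations of the integrated variance and squared bias from \citet{Abd93}, develops a Parseval-type identity for $\int K(1-K)$, quotes continuity properties of the integrated squared bias from \citet{Ten06}, and refers to \citet{CMNP07} to decide when the bias is nonzero.

The aim of this note is to prove the theorem without the first three ingredients; the fourth takes one paragraph and is given in full. The variance needs to be computed only where the estimator is unbiased, and there it can be read off from $\Var U=\E U(1-\E U)-\E\{U(1-U)\}$. All other bandwidths are handled by Fatou's lemma. Section \ref{sec:main} states the theorem in the stronger form that this argument gives, Section \ref{sec:examples} presents two cases outside the original hypotheses, and Section \ref{sec:proofs} contains the proofs, which use only textbook analysis.

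\section{Main results}\label{sec:main}

Write $U_h(x)=K((x-X)/h)$ for $h>0$, and let $U_0(x)=I(X\le x)$ be the indicator of $\{X\le x\}$. Since $F_{nh}(x)$ is an average of $n$ independent copies of $U_h(x)$, for $h\ge0$ we have
\begin{equation}\label{eq:decomp}
n\MISE(h)=V(h)+n\ISB(h),
\end{equation}
where the nonnegative functions
\begin{equation}\label{eq:VB}
V(h)=\int\Var U_h(x)\,dx,\qquad \ISB(h)=\int\{\E U_h(x)-F(x)\}^2dx
\end{equation}
do not depend on $n$. Put $\psi(F)=\int F(1-F)$ and $\psi(K)=\int K(1-K)$, and note that $V(0)=\psi(F)\le\E|X|$.

\subsection{Limit of the optimal bandwidth}

Consider the set of unbiased bandwidths, which contains $0$, and its supremum:
$$Z=\{h\ge0\colon\ISB(h)=0\},\qquad h_*=\sup Z.$$
With $\varphi_g(t)=\int e^{itx}g(x)dx$, we use the following constants from \citet{CMT14}:
\begin{align*}
C_f&=\sup\{r\ge0\colon\varphi_f\ne0\text{ a.e. on }[0,r]\},&D_f&=\sup\{t\ge0\colon\varphi_f(t)\ne0\},\\
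T_k&=\inf\{r\ge0\colon\varphi_k\ne1\text{ a.e. on }[r,\infty)\},&S_k&=\inf\{t\ge0\colon\varphi_k(t)\ne1\}.
\end{align*}
Here $D_f>0$ because $\varphi_f$ is continuous with $\varphi_f(0)=1$, and $S_k<\infty$ because $\varphi_k$ vanishes at infinity. The ratio $S_k/D_f$ is read as $0$ when $D_f=\infty$.

\begin{theorem}\label{thm:limit}
Let $\int|x|dF(x)<\infty$, $\int|y\,k(y)|dy<\infty$ and $\psi(K)>0$.
\begin{enumerate}
\item[(a)] The number $h_*$ is finite and belongs to $Z$, and every sequence of optimal bandwidths satisfies $h_{0n}\to h_*$ as $n\to\infty$.
\item[(b)] If $C_f=D_f$ or $S_k=T_k$, then $Z=[0,S_k/D_f]$. Hence $h_{0n}\to h_*=S_k/D_f$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 2 of \citet{CMT14} is the conclusion $h_{0n}\to h_*=S_k/D_f$ when both $C_f=D_f$ and $S_k=T_k$. That one of these equalities suffices can also be seen from the bounds in their Lemma 2, and was known for densities \citep{CMNP07}. When both fail, those bounds only place the limit points of $h_{0n}$ in $[S_k/D_f,h_*]$. Part (a) shows that the sequence converges to the right endpoint.
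\end{remark}

\begin{remark}
By (\ref{eq:decomp}), $h_{0n}$ minimizes $V$ plus a growing penalty for leaving $Z$. Its limit points therefore minimize $V$ over $Z$. This is the classical convergence argument for penalty methods \citep[see][]{FM68}, and we apply it together with the identity $V(h)=\psi(F)-h\psi(K)$ for $h\in Z$. The identity itself is not new. \citet{CMT14} derived it on $[0,S_k/D_f]$ from their Fourier formulas, and under additional conditions on $f$ and $k$ it is a special case of the exact variance formula of \citet[Theorem 1]{Ory16}.
\end{remark}

\subsection{The sinc kernel}

The function $k(x)=\sin(x)/(\pi x)$ is not integrable, but it defines an estimator through $K(x)=\frac12+\int_0^xk(y)dy$. Integration by parts gives
\begin{equation}\label{eq:tail}
K(x)-I(x\ge0)=-\cos(x)/(\pi x)+O(x^{-2})\quad\text{as }|x|\to\infty.
\end{equation}
Differentiation shows that
\begin{equation}\label{eq:A}
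A(x)=xK(x)\{1-K(x)\}+\pi^{-1}\{1-2K(x)\}\cos x+\pi^{-1}K(2x)
\end{equation}
is a primitive of $K(1-K)$, and (\ref{eq:tail}) yields $A(-\infty)=0$ and $A(\infty)=1/\pi$. Thus $\psi(K)=1/\pi$ as an improper integral, which is enough for our argument.

\begin{theorem}\label{thm:sinc}
Let $\int|x|dF(x)<\infty$. For the sinc kernel an optimal bandwidth exists for every $n$, and $h_{0n}\to h_*=1/D_f$.
\end{theorem}

This is Theorem 3 of \citet{CMT14} without its assumptions that $f$ be square integrable and that $C_f=D_f$.

\section{Examples}\label{sec:examples}

Neither of the following examples is used in the proofs.

\subsection{Example 1}

The limit of $h_{0n}$ can differ from $S_k/D_f$, and can be an isolated point of $Z$. The Jackson--de la Vall\'ee Poussin density $g(x)=\frac3{4\pi}\{\sin(x/2)/(x/2)\}^4$ has a finite mean, and $\varphi_g$ is positive on $(-2,2)$ and zero elsewhere. Let $f(x)=g(x)\{1+\cos(6x)\}$. Then $\varphi_f(t)=\varphi_g(t)+\frac12\varphi_g(t-6)+\frac12\varphi_g(t+6)$, so $f$ is a density with finite mean and
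$$\{t>0\colon\varphi_f(t)\ne0\}=(0,2)\cup(4,8).$$
Choose an even, infinitely differentiable, compactly supported $\varphi_k$ with values in $[0,1]$ and
$$\{t>0\colon\varphi_k(t)\ne1\}=(2,4)\cup(8,\infty).$$
The kernel $k$ decreases rapidly, and $\psi(K)=(2\pi)^{-1}\int t^{-2}\{1-\varphi_k(t)^2\}dt>0$ by Lemma 1 of \citet{CMT14}.

By (\ref{eq:Z}) below, $h>0$ is unbiased exactly when $(0,2h)\cup(4h,8h)$ misses $(2,4)\cup(8,\infty)$. Hence $Z=[0,\frac14]\cup\{1\}$, and $h_{0n}\to1$ although $S_k/D_f=\frac14$.

\subsection{Example 2}

The trapezoidal kernel $k(x)=\{\cos x-\cos(2x)\}/(\pi x^2)$, with $S_k=T_k=1$, appears in the numerical study of \citet{CMT14}, although $\int|y\,k(y)|dy=\infty$. Our proof uses the moment condition on $k$ only to make $K(x)-I(x\ge0)$ integrable, and here this function is $O(x^{-2})$ by integration by parts. Moreover, $K(x)=\int_1^2K_{\rm s}(ax)da$, where $K_{\rm s}$ is the integrated sinc kernel. The concavity of $u(1-u)$ and (\ref{eq:A}) then give
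$$\psi(K)\ge\lim_{M\to\infty}\int_1^2a^{-1}\{A(aM)-A(-aM)\}da=\pi^{-1}\log2>0.$$
So $h_{0n}\to1/D_f$ for every density with finite mean.

\section{Proofs}\label{sec:proofs}

The function $K$ is continuous, with limits $0$ at $-\infty$ and $1$ at $\infty$, so it is bounded. Put $R(x)=K(x)-I(x\ge0)$. Bounding $|R(x)|$ by the corresponding tail integral of $|k|$ gives $\int|R|\le\int|y\,k(y)|dy<\infty$. Hence $R^2$ and $K(1-K)$ are integrable.

For every sample, the triangle inequality in $L^2(\mathbb R)$ gives $\|F_{nh}-F_n\|_2\le h^{1/2}\|R\|_2$. Therefore $\MISE(h)\to\MISE(0)$ as $h\to0$, and so
\begin{equation}\label{eq:opt}
\MISE(h_{0n})\le\MISE(h)\quad\text{for all }h\ge0.
\end{equation}

\begin{lemma}\label{lem:var}
If $h\in Z$, then $V(h)=\psi(F)-h\psi(K)$.
\end{lemma}

\begin{proof}
For almost every $x$ we have $\E U_h(x)=F(x)$, and hence
\begin{equation}\label{eq:var}
\Var U_h(x)=F(x)\{1-F(x)\}-\E\big[U_h(x)\{1-U_h(x)\}\big].
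\end{equation}
Integrate in $x$ and use Fubini's theorem: whatever the value of $X$, the integral of $U_h(1-U_h)$ is $h\psi(K)$.
\end{proof}

To allow for unbounded sequences of bandwidths, extend (\ref{eq:VB}) to $h=\infty$ by setting $U_\infty(x)=K(0)$. Then $\ISB(\infty)=\infty$, because $F$ has different limits at $-\infty$ and $\infty$.

\begin{lemma}\label{lem:lsc}
If $h_m\to h$ in $[0,\infty]$, then $V(h)\le\liminf V(h_m)$ and $\ISB(h)\le\liminf\ISB(h_m)$.
\end{lemma}

\begin{proof}
For each $x$, the variables $U_{h_m}(x)$ are uniformly bounded and converge to $U_h(x)$ on the event $\{X\ne x\}$, which has probability one. So their means and variances converge, and Fatou's lemma applies to both integrals in (\ref{eq:VB}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
(a) Let $\ell\in[0,\infty]$ be a limit point of $(h_{0n})$, and let $z\in Z$. By (\ref{eq:decomp}) and (\ref{eq:opt}),
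$$V(h_{0n})+n\ISB(h_{0n})\le V(z)<\infty\quad\text{for all }n.$$
Lemma \ref{lem:lsc} gives $\ISB(\ell)=0$ and $V(\ell)\le V(z)$. The first relation shows that $\ell$ is finite and lies in $Z$. By Lemma \ref{lem:var} and $\psi(K)>0$, the second then says that $\ell\ge z$. Thus every limit point equals $\max Z$.

(b) Let $h>0$ and $k_h(x)=k(x/h)/h$. Since $\E U_h(x)=\int_{-\infty}^x f*k_h$, we have $h\in Z$ if and only if $f*k_h=f$ a.e. By uniqueness of Fourier transforms, this means that $\varphi_f(t)\{1-\varphi_k(ht)\}=0$ for all $t$, or equivalently for all $t>0$, as $f$ and $k$ are real. In terms of the open sets $P=\{t>0\colon\varphi_f(t)\ne0\}$ and $Q=\{t>0\colon\varphi_k(t)\ne1\}$,
\begin{equation}\label{eq:Z}
h\in Z\iff hP\cap Q=\emptyset.
\end{equation}
Since $\sup hP=hD_f$ and $\inf Q=S_k$, this intersection lies in $J=\{t\colon S_k<t<hD_f\}$. If $h\le S_k/D_f$, then $J$ is empty and $h\in Z$. If $h>S_k/D_f$, then $hP\cap J$ and $Q\cap J$ are nonempty open sets. The first has full measure in $J$ when $C_f=D_f$, and the second does when $S_k=T_k$. In either case they meet, so $h\notin Z$.
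\end{proof}

This completes the proof of the limit theorem. Its statement presupposes that optimal bandwidths exist, a result of \citet[Theorem 1]{Ten06}. We include a proof that also covers the sinc kernel. As in the sinc case treated by \citet{CMT14}, the point is that the MISE has negative slope at the origin.

\begin{lemma}\label{lem:exist}
Under the assumptions of either theorem, $\MISE$ has a minimizer on $(0,\infty)$ for every $n$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:lsc} uses only the continuity of $K$ and its limits, so in both cases $\MISE$ attains its minimum on $[0,\infty]$, necessarily at a finite point. It remains to exclude $0$.

In both cases $R\in L^2$ and $L(a)=\int_0^aR$ has finite limits at $\pm\infty$; for the sinc kernel this follows from (\ref{eq:tail}). In particular, $\rho(a)=\int R(y)R(y-a)dy$ is bounded and vanishes at infinity. Put $\Delta=X_2-X_1$ and $W(x)=F_{nh}(x)-F_n(x)=n^{-1}\sum_jR((x-X_j)/h)$. By independence,
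\begin{align*}
n\,\E\int W^2&=h\{\rho(0)+(n-1)\E\rho(\Delta/h)\},\\
n\,\E\int(F_n-F)W&=\E\int\{I(X_1\le x)-I(X_2\le x)\}R\big((x-X_1)/h\big)dx=h\,\E L(\Delta/h),
\end{align*}
where the Cauchy--Schwarz inequality justifies the use of Fubini's theorem. The variable $\Delta$ is symmetric and almost surely nonzero. Hence, by bounded convergence,
$$\lim_{h\to0}\frac nh\{\MISE(h)-\MISE(0)\}=\rho(0)+L(\infty)+L(-\infty)=-\psi(K)<0,$$
the last equality because $K(x)\{1-K(x)\}=-R(x)^2-\sgn(x)R(x)$ for $x\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sinc}]
Existence is Lemma \ref{lem:exist}. Inequality (\ref{eq:opt}) holds as before, since $R\in L^2$, and so does Lemma \ref{lem:lsc}. To obtain Lemma \ref{lem:var} for $h>0$, integrate (\ref{eq:var}) over $[-M,M]$. The subtracted term becomes
$$h\,\E\big\{A\big((M-X)/h\big)-A\big((-M-X)/h\big)\big\},$$
which tends to $h/\pi$ as $M\to\infty$ by bounded convergence. The proof of Theorem \ref{thm:limit}(a) now gives $h_{0n}\to h_*$.

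For $h>0$, the function $\E U_h$ vanishes at $-\infty$ and has derivative $f*k_h\in L^2$, whose Fourier transform is $\varphi_f(t)I(|t|\le1/h)$. By uniqueness of Fourier transforms on $L^1+L^2$ and continuity of $\varphi_f$, we have $h\in Z$ if and only if $\varphi_f(t)=0$ for all $|t|>1/h$. This is the condition $h\le1/D_f$, so $h_*=1/D_f$.
\end{proof}

\end{document}
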